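# How Much Can the Choice of Norm Improve Global Tests in Multivariate Regression Discontinuity Designs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The global test of Samiahulin (2026) pools sign-corrected outcomes by their distance to a treatment boundary, and leaves open how much could be gained by tuning that distance. This paper answers the question for distances given by norms. The setting has $d$ running variables, bounded outcomes, and a piecewise smooth boundary whose normals span $\mathbb R^d$. Gains are measured by the pooled estimand, that is, at a common standard error and with no charge for smoothing bias.

An explicit norm that uses no outcome data minimizes the worst-case factor by which another norm can beat it. This factor is at most $d$ and at least $d(1+\sqrt{d+2})/(d+\sqrt{d+2})$. The upper bound is sharp for all $d$. The lower bound is sharp for $d=2,3,7,23$ and as $d\to\infty$.

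The cost of tuning is then studied for Epanechnikov local polynomials, with independently learned signs and an undersmoothed bandwidth. If the $t$-statistic is maximized over all norms of bounded eccentricity and equal window size, one critical value is asymptotically valid for every such boundary when $d\le4$. For $d\ge5$, the maximum diverges under a null design with a spherical boundary. For $d\ge6$, its exact order there is $m^{(d-5)/(2d-2)}$, where $m$ is the effective sample size.

## 1 Introduction

Most regression discontinuity (RD) studies with several running variables reduce them to a single distance from the treatment boundary. Of the 82 applications surveyed by Cattaneo, Titiunik and Yu (2026), 76 do so. When the variables are measured in different units, no distance is canonical. This paper finds the norm with the smallest worst-case loss, bounds what any other norm can add, and determines when a search over norms can be corrected by a fixed critical value.

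The question comes from Samiahulin (2026). That paper tests for a discontinuity anywhere on the boundary by learning the sign of the effect, flipping the outcomes accordingly, and running a univariate RD on the signed distance. Its application standardizes the running variables and finds no first stage. It suggests choosing the scaling to maximize power, and lists tuning or learning the metric as its first open problem.

Wong, Steiner and Cook (2013) and Crippa (2025) observe that pooled procedures depend on the scaling. Cattaneo, Titiunik and Yu (2026) review the theory of pooling for a given distance, and Chen and Gao (2026) derive minimax rates for boundary integrals with given weights. Armstrong and Kolesár (2018) correct for a search over a scalar bandwidth. To the author's knowledge, no earlier work identifies an optimal norm for pooling, bounds the gain from tuning it, or treats a search over all norms.

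This paper makes two contributions. First, it solves the minimax problem for the norm. Sign correction makes the estimand an average of *absolute* effects, so the ratio of the estimands under two norms can be bounded without knowing the effects. The worst-case ratio is minimized by the *switching norm*, which measures a shift of the running variables by the number of units whose treatment it would change. With two running variables, no norm beats it by more than a factor of 2. Conversely, on every boundary covered here, each fixed norm has worst-case ratio at least $3/2$. The ratio for standardization can be arbitrarily large.

Second, it shows that the cost of searching over norms has a threshold in the dimension. Under the conditions of Section 3, the cost is a constant for $d\le4$. In the worst case it is unbounded for $d=5$ and polynomial in the effective sample size for $d\ge6$. The benefit, in contrast, never exceeds the factor $d$.

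Several ideas are borrowed.

- Minimizing regret by normalizing an upper envelope is due to Shtarkov (1987).
- The minimax regret turns out to be a total $\ell_1$ sensitivity in the sense of Langberg and Schulman (2010). In that language, the upper bound $d$ and lower bounds of order $\sqrt d$ are known (Lewis 1978; Chen and Dereziński 2021; Woodruff and Yasuda 2023, whose Theorem 1.7 gives $\sqrt d/2$).
- The sharper lower bound here rests on a moment inequality of Bukh and Cox (2020). The asymptotically matching example uses finite planes in the manner of Wocjan and Beth (2005).
- The dimension threshold comes from the entropy bound of Bronshtein (1976), which also drives the suboptimality of least squares for convex bodies (Kur, Rakhlin and Guntuboyina 2020). The argument for $d=5$ is a version of the multiscale arguments of Dudley (1982) and Ajtai, Komlós and Tusnády (1984).

Subsections 1.1 and 1.2 give an example and the assumptions. Section 2 compares estimands across norms, and Section 3 treats estimation and inference. Section 4 applies the results to common designs, and Section 5 concludes.

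### 1.1 Simple Example

Let $X_i$ be uniform on $[-1,1]^2$, and treat the units in $[-0.9,0.9]\times[-0.1,0.1]$. The two variables have equal variances, so standardization gives the Euclidean distance. The short sides of the rectangle then supply 10% of the observations near the boundary. Multiplying the second variable by 9 raises this share to 50%.

**Table 1.** Pooled estimand when the absolute effect is 1 on the stated sides and 0 elsewhere.

| Distance | Short sides | Long sides | All sides |
|---|---|---|---|
| Standardized | 0.1 | 0.9 | 1 |
| Second variable multiplied by 9 | 0.5 | 0.5 | 1 |
| Supremum over norms | 1 | 1 | 1 |

Tuning can beat standardization by a factor approaching 10. A rescaling that never looks at the outcomes cuts this factor to 2. Section 2 extends that rescaling to general boundaries.

### 1.2 Setup and Notation

Let $X_i\in\mathbb R^d$ with $d\ge2$, let $T_i=\mathbb 1(X_i\in\Omega)$, and let $Y_i=Y_i(T_i)$. Write $\mu_t(x)$ and $\sigma_t^2(x)$ for the mean and variance of $Y_i(t)$ given $X_i=x$, and set $\tau=\mu_1-\mu_0$. Let $S$ be surface measure on $\partial\Omega$, let $\nu$ be the inward unit normal, and let $\gamma(x)$ be a measurable choice of Euclidean nearest boundary point. The Euclidean norm is $|\cdot|$.

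**Assumption 1.** $\Omega$ is compact and $S(\partial\Omega)<\infty$. There are a closed, possibly empty, set of edges $\mathcal E\subset\partial\Omega$ and a constant $C_0$ such that:

1. For $r\le1$, the $r$-neighborhood $\mathcal E^r$ has volume at most $C_0r^2$, and $S(\partial\Omega\cap\mathcal E^r)\le C_0r$.
2. Within distance $\min\{1,\operatorname{dist}(y,\mathcal E)\}/C_0$ of any $y\in\partial\Omega\setminus\mathcal E$, the set $\Omega$ is the epigraph of a $C^2$ function over the tangent plane, with second derivatives bounded by $C_0$.

This covers convex polytopes and bounded $C^2$ domains.

**Assumption 2.** The observations are i.i.d. The density $f$ of $X_i$ is Lipschitz near $\partial\Omega$, and $F=\int_{\partial\Omega}f\,dS>0$. Under the boundary distribution $d\pi=f\,dS/F$, the normal $\nu$ is not almost surely in a proper linear subspace.

**Assumption 3.** $|Y_i(t)|\le B$. Near $\partial\Omega$, each $\mu_t$ is Lipschitz, and each $\sigma_t^2$ is continuous and at least $\underline\sigma^2>0$.

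For a norm $N$, let $N^\circ(v)=\max\{a\cdot v:N(a)\le1\}$ be its dual. Let $g_N(x)=\pm\min_{y\in\partial\Omega}N(x-y)$, with the positive sign on $\Omega$. Rescaling the running variables by an invertible matrix $M$ corresponds to the *ellipsoidal* norm $N(a)=|Ma|$. Define

$$\lambda(N)=\mathbb E_\pi N^\circ(\nu),\qquad w_N(y)=\frac{N^\circ(\nu(y))}{\lambda(N)}.$$

For $b>1$, let $\mathcal M_b$ be the set of norms with $|a|/b\le N(a)\le b|a|$ for all $a$. Let $\mathcal N_b=\{N\in\mathcal M_b:\lambda(N)=1\}$.

## 2 Identification

### 2.1 The Estimand under a General Norm

Let $s(y)=1$ if $\tau(y)\ge0$ and $s(y)=-1$ otherwise, and set $Y_i^*=s(\gamma(X_i))Y_i$. Throughout, the sign-corrected outcomes are held fixed and only the distance varies.

**Theorem 1.** *Under Assumptions 1–3, for every norm $N$, as $h\to0$, we have $\mathbb P(0<\pm g_N(X_i)\le h)\sim hF\lambda(N)$ and*

$$\mathbb E[Y_i^*\mid 0<g_N(X_i)\le h]-\mathbb E[Y_i^*\mid -h\le g_N(X_i)<0]\;\longrightarrow\;\tau_\Gamma(N)\equiv\mathbb E_\pi[\,|\tau|\,w_N].$$

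All proofs are in the appendix. For the Euclidean norm, $w_N=1$ and $\tau_\Gamma(N)$ is the estimand of Samiahulin (2026). Other norms make the window thicker where $N^\circ(\nu)$ is large. At a common bandwidth, all norms in $\mathcal N_b$ use asymptotically the same number of observations.

### 2.2 The Minimax-Regret Norm

Define the regret of a norm $N_0$ by

$$\operatorname{Reg}(N_0)=\sup_\tau\sup_N\frac{\tau_\Gamma(N)}{\tau_\Gamma(N_0)},$$

where $\tau$ ranges over smooth functions with $\mathbb E_\pi|\tau|>0$. The competitor $N$ may depend on $\tau$, so it represents perfect tuning. Define the switching norm and the constant $R$ by

$$N_*(a)=\mathbb E_\pi|a\cdot\nu|,\qquad R=\lambda(N_*).$$

The name reflects that a shift $\epsilon a$ carries a layer of thickness $\epsilon|a\cdot\nu|$ across the boundary. Neither $N_*$ nor $R$ involves the outcomes.

**Theorem 2.** *Under Assumptions 1–2:*

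*(a) $\sup_Nw_N(y)=R\,w_{N_*}(y)$ for every $y\in\partial\Omega\setminus\mathcal E$. The supremum over ellipsoidal norms is the same.*

*(b) For every norm $N_0$,*

$$\operatorname{Reg}(N_0)=R\cdot\operatorname*{ess\,sup}_\pi\frac{w_{N_*}}{w_{N_0}}\ \ge\ R,$$

*with equality if and only if $w_{N_0}=w_{N_*}$ almost surely.*

Part (a) has a simple reading. Fix a number of observations, and take the union of the windows of that size over all norms. To first order, this union is a window of the switching norm, and it is $R$ times as large.

**Theorem 3.** *Under Assumptions 1–2,*

$$\underline R_d\equiv\frac{d\,(1+\sqrt{d+2})}{d+\sqrt{d+2}}\ \le\ R\ \le\ d.$$

*Moreover, $R=d$ if and only if $\nu$ lies almost surely in a union of $d$ lines through the origin. Some design has $R=\underline R_d$ when $d\in\{2,3,7,23\}$. As $d\to\infty$, the infimum of $R$ over designs is $(1+o(1))\sqrt d$.*

Thus $R\in[3/2,2]$ for $d=2$, and $R\in[1.854\ldots,3]$ for $d=3$. The bounds do not depend on the density or the curvature.

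## 3 Estimation and Inference

**Assumption 4.** The sign rule $\hat s:\partial\Omega\to\{-1,1\}$ is measurable and is computed from an independent training sample. Both samples have size $n$. The bandwidth satisfies $h\to0$ and $m\equiv nhF\to\infty$.

A single split is used because cross-fitted folds can be dependent under the null (Fava 2026), which is a separate problem.

Let $\hat Y_i=\hat s(\gamma(X_i))Y_i$. On each side of the boundary, regress $\hat Y_i$ on $r_p(u_i)=(1,u_i,\dots,u_i^p)^\top$, where $u_i=|g_N(X_i)|/h$, with Epanechnikov weights $K(u_i)$. The order $p$ is fixed. Let $\hat\tau(N)$ be the difference of the intercepts, let $\widehat{\mathrm{se}}(N)$ be its Eicker–White standard error, and let $\mathcal T_n(N)=\hat\tau(N)/\widehat{\mathrm{se}}(N)$. Define

$$G=\int_0^1r_pr_p^\top K,\qquad k(u)=e_1^\top G^{-1}r_p(u)K(u),\qquad\kappa=\int_0^1k^2,$$

$$\bar\mu_t(N)=\mathbb E_\pi[\hat s\mu_tw_N],\qquad\mathcal V(N)=\sum_{t=0,1}\mathbb E_\pi\big[w_N\{\sigma_t^2+(\hat s\mu_t-\bar\mu_t(N))^2\}\big]\in[2\underline\sigma^2,2B^2].$$

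### 3.1 Fixed Alternatives

Let $\hat N_*(a)$ be the average of $|a\cdot\nu(\gamma(X_j))|$ over training points within Euclidean distance $h$ of the boundary, omitting those with $\gamma(X_j)\in\mathcal E$.

**Theorem 4.** *Under Assumptions 1–4, for every $b$ and uniformly over $N\in\mathcal M_b$,*

$$\hat\tau(N)=\mathbb E_\pi[\hat s\tau w_N]+o_p(1),\qquad m\lambda(N)\,\widehat{\mathrm{se}}(N)^2=\kappa\mathcal V(N)+o_p(1).$$

*If also $\mathbb E_\pi[\,|\tau|-\hat s\tau]\xrightarrow{p}0$, then $\hat\tau(\hat N_*)\xrightarrow{p}\tau_\Gamma(N_*)$ and*

$$\sup_{N\in\mathcal M_b}\hat\tau(N)\le R\,\hat\tau(\hat N_*)+o_p(1).$$

The bound therefore covers norms chosen after seeing all the data. When bandwidths are set to equalize standard errors, the ratio of two $t$-statistics is the ratio of the two estimates. This is the sense in which $R$ limits the gain in power.

### 3.2 Accounting for Norm Selection

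Suppose that a researcher reports the largest $t$-statistic over $\mathcal N_b$. Let

$$a_m=\begin{cases}1,&d\le4,\\ \log m,&d=5,\\ m^{(d-5)/(2d-2)},&d\ge6.\end{cases}$$

**Theorem 5.** *Let Assumptions 1–4 hold, let $\tau=0$ on $\partial\Omega$, and fix $b>1$.*

*(a) If $nh^3\to0$, then $\sup_{N\in\mathcal N_b}|\mathcal T_n(N)|=O_p(a_m)$.*

*(b) If $nh^3\to0$ and $d\le4$, there is a constant $C_p$, depending only on $p$, such that for all $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{N\in\mathcal N_b}\mathcal T_n(N)>C_pB/\underline\sigma+\sqrt{2\log(1/\alpha)}\Big)\le\alpha.$$

*(c) Let $\Omega$ be the unit ball, let $f$ be constant near $\partial\Omega$, and let $Y_i(0)=Y_i(1)$ be a fair random sign independent of $X_i$. If $d\ge5$, then $\sup_{N\in\mathcal N_b}\mathcal T_n(N)\xrightarrow{p}\infty$. If $d\ge6$, there is $c>0$ such that this supremum exceeds $c\,a_m$ with probability tending to one.*

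The critical value in (b) does not depend on the boundary, the density, the sign rule, or $b$. Part (c) needs no undersmoothing and holds for every $b>1$. With five running variables, norms within one percent of the Euclidean norm therefore suffice, asymptotically, to make pure noise significant at any fixed level.

## 4 Application

Consider a rule that treats a unit when each of $d$ scores passes its cutoff. The simulations and the application in Samiahulin (2026) have this shape, with $d=2$. Suppose $f$ is Lipschitz with compact support, so that $\Omega$ can be taken to be a large box.

Let $p_j>0$ be the $\pi$-mass of the face on which score $j$ binds. Then $N_*(a)=\sum_jp_j|a_j|$ and $N_*^\circ(e_j)=1/p_j$, so $R=d$. If a norm $N_0$ gives face $j$ the limiting share $q_j$ of its window, Theorem 2 yields

$$\operatorname{Reg}(N_0)=\frac1{\min_jq_j}.$$

The minimax rule is to rescale until every face contributes equally many observations, which is achieved by multiplying score $j$ by $p_j$. Standardization instead gives $q_j\propto p_j\operatorname{sd}(X_{ij})$. The same formulas apply to the rectangle of Subsection 1.1, and making it thinner sends the regret of standardization to infinity.

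Geographic designs can leave less room for tuning. For a circular border with constant density, the Euclidean distance is already minimax, and $R$ is the reciprocal of the mean of $|\cos|$, about $1.571$. For a regular hexagon with constant density, $R=3/2$.

## 5 Conclusion

Under Assumptions 1–3, tuning the norm improves the sign-corrected estimand by at most a factor $d$ over one explicit outcome-free choice. No fixed choice can reduce that factor below $\underline R_d$. In the setting of Theorem 5, a search over norms can be corrected by a fixed critical value on all boundaries exactly when $d\le4$.

Three limitations remain. The regret ignores smoothing bias, which may matter when the switching norm puts a wide window on a short face. The constant $C_p$ has not been computed. Finally, for $d=5$ the maximal statistic is shown to diverge and to be $O_p(\log m)$, but its exact order is not determined.

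## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Armstrong, T. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Review of Economic Studies* 85.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Bronshtein, E. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Bukh, B. and Cox, C. (2020). Nearly orthogonal vectors and small antipodal spherical codes. *Israel Journal of Mathematics* 238.

Cattaneo, M., Titiunik, R. and Yu, R. (2026). Boundary discontinuity designs: theory and practice. arXiv:2511.06474.

Chen, Xiaohong and Gao, W. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, Xue and Dereziński, M. (2021). Query complexity of least absolute deviation regression via robust uniform convergence. *COLT.*

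Crippa, F. (2025). Manipulation test for multidimensional RDD. arXiv:2402.10836.

Dudley, R. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 61.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Kur, G., Rakhlin, A. and Guntuboyina, A. (2020). On suboptimality of least squares with application to estimation of convex bodies. *COLT.*

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. *SODA.*

Lemmens, P. and Seidel, J. (1973). Equiangular lines. *Journal of Algebra* 24.

Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.

Samiahulin, A. (2026). Global testing in multivariate regression discontinuity designs. arXiv:2602.03819.

Shtarkov, Y. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

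Wocjan, P. and Beth, T. (2005). New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation* 5.

Wong, V., Steiner, P. and Cook, T. (2013). Analyzing regression-discontinuity designs with multiple assignment variables. *Journal of Educational and Behavioral Statistics* 38.

Woodruff, D. and Yasuda, T. (2023). Sharper bounds for $\ell_p$ sensitivity sampling. arXiv:2306.00732.

## 6 Appendix

Positive constants $c,C$ may change between lines. Symmetrization, chaining, Gaussian concentration, and the Sudakov–Fernique and Efron–Stein inequalities are used in their standard forms (Boucheron, Lugosi and Massart 2013).

Let $D(N,N')=\max_{a\ne0}|\log(N(a)/N'(a))|$. Bronshtein's theorem states that the compact convex subsets of a fixed ball in $\mathbb R^d$ have a Hausdorff $\epsilon$-net of log-cardinality at most $C\epsilon^{-(d-1)/2}$. On $\mathcal M_b$, the Hausdorff distance between unit balls is comparable to $D$. Writing $\operatorname{Cov}$ for covering numbers, this gives

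$$\log\operatorname{Cov}(\epsilon,\mathcal M_b,D)\le C_{d,b}\,\epsilon^{-(d-1)/2}.\tag{1}$$

### 6.1 Auxiliary Lemmas

**Lemma 1.** *Let $\varphi$ be bounded and Lipschitz on $[0,\infty)^2$, and zero when its first argument is at least 1. Let $q$ be continuous near $\partial\Omega$, and let $t\in\{0,1\}$. Uniformly over $N,N'\in\mathcal M_b$ and measurable $s:\partial\Omega\to[-1,1]$,*

$$\frac1{hF}\mathbb E\Big[\mathbb 1(T=t)\,\varphi\Big(\tfrac{|g_N(X)|}h,\tfrac{|g_{N'}(X)|}h\Big)s(\gamma(X))\,q(X)\Big]=\mathbb E_\pi\Big[sq\int_0^\infty\varphi\Big(\tfrac z{N^\circ(\nu)},\tfrac z{N'^\circ(\nu)}\Big)dz\Big]+o(1).$$

*The error is $O(h)$ if $q$ is Lipschitz.*

*Proof.* Only points within Euclidean distance $bh$ of the boundary contribute. Put $L=4b^3C_0$. Discard the points $x$ with $\gamma(x)\in\mathcal E^{Lh}$ on the left, and the boundary points in $\mathcal E^{Lh}$ on the right. By Assumption 1, each side changes by $O(h)$.

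At every remaining boundary point $y$, the graph representation holds within radius $4b^3h$. Let $x=y+z\nu(y)$ with $|z|\le bh$. Boundary points $y'$ within that radius satisfy
$$|x-y'|^2\ge z^2+(1-C|z|)|y-y'|^2,$$
so $\gamma(x)=y$ for small $h$. Hence $(y,z)\mapsto x$ is a bijection onto the remaining points. Its Jacobian is $1+O(h)$, and $x\in\Omega$ exactly when $z\ge0$.

The $N$-distance from $x$ to the tangent plane at $y$ is $|z|/N^\circ(\nu(y))$. The $N$-nearest points of the plane and of the boundary both lie within $2b^3h$ of $y$, where the two surfaces are $O(h^2)$ apart. Therefore
$$g_N(x)=z/N^\circ(\nu(y))+O(h^2),$$
and likewise for $N'$. Substitute these expansions, replace $f(x)q(x)$ by $f(y)q(y)$, and rescale $z$ by $h$. ∎

**Lemma 2** (Lewis position). *There is an invertible matrix $A$ with $\mathbb E_\pi|A\nu|=1$ such that, under $d\tilde\pi=|A\nu|\,d\pi$, the vector $U=A\nu/|A\nu|$ satisfies $\tilde{\mathbb E}\,UU^\top=I/d$. In particular, $\tilde{\mathbb E}|a\cdot U|\ge|a|/d$.*

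*Proof.* By Assumption 2, $A\mapsto\mathbb E_\pi|A\nu|$ is a norm on matrices. Let $A$ maximize the determinant on its unit ball. Then $A$ also maximizes $\log\det A-d\log\mathbb E_\pi|A\nu|$. Differentiating along $(I+\epsilon H)A$ gives $\operatorname{tr}H=d\,\tilde{\mathbb E}[U^\top HU]$ for every $H$. Finally, $|a\cdot U|\ge(a\cdot U)^2$ for unit $a$. ∎

**Lemma 3.** *Let $H(N,N')=\|\sqrt{w_N}-\sqrt{w_{N'}}\|_{L_2(\pi)}$. For $\epsilon\le1$, the set of all norms has an $\epsilon$-net for $H$ of log-cardinality at most $C_d\epsilon^{-(d-1)/2}$, where $C_d$ depends only on $d$.*

*Proof.* Put $\omega(v)=N^\circ(A^{-1}v)/\lambda(N)$. This is a norm with $\tilde{\mathbb E}\,\omega(U)=1$, and
$$H(N,N')^2=\tilde{\mathbb E}\big(\sqrt{\omega(U)}-\sqrt{\omega'(U)}\big)^2.$$
For a unit vector $v$, choose $a$ with $a\cdot v=\omega(v)$ and $|a\cdot x|\le\omega(x)$ for all $x$. Lemma 2 gives $|a|/d\le1$, so $\omega(v)\le d$.

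Let $\omega_\epsilon=\omega+\epsilon^2|\cdot|$. On the unit sphere, $|\sqrt{\omega_\epsilon}-\sqrt\omega|\le\epsilon$. By John's theorem, some positive definite $Q$ satisfies $|Qv|\le\omega_\epsilon(v)\le\sqrt d\,|Qv|$. Its eigenvalues lie in $[\epsilon^2/\sqrt d,\,d+1]$.

Round the entries of $Q$ to a grid of mesh $c_d\epsilon^2$. This gives one of at most $(C_d/\epsilon)^{2d^2}$ matrices $Q_0$, with $|Q_0v|/|Qv|\in[1/2,2]$. Then $\omega_\epsilon\circ Q_0^{-1}\in\mathcal M_{2\sqrt d}$. For each $Q_0$, the net in (1) approximates $\omega_\epsilon$ within a factor $e^{\pm\epsilon}$. It therefore approximates $\sqrt\omega$ within $C_d\epsilon$ uniformly on the sphere. Take the union over $Q_0$ and rescale $\epsilon$. ∎

**Lemma 4.** *Let $\varphi$ be Lipschitz on $[0,\infty)$ and zero on $[1,\infty)$. Let $Z_i$ be a uniformly bounded function of $(X_i,Y_i)$, possibly depending on $n$. Let $\mathbb G_n(N)$ be $m^{-1/2}\sum_iZ_i\varphi(|g_N(X_i)|/h)$ minus its mean. Then $\mathbb E\sup_{\mathcal M_b}|\mathbb G_n|\le Ca_m$. If $d\le4$, then also*

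$$\mathbb E\sup_{N,N'\in\mathcal M_b:\,D(N,N')\le\delta}|\mathbb G_n(N)-\mathbb G_n(N')|\le C\delta^{(5-d)/4}.$$

*Proof.* Let $m'$ count the observations within Euclidean distance $bh$ of the boundary, so that $\mathbb Em'\le Cm$. Only these observations contribute, and each summand is $C$-Lipschitz for $D$.

Symmetrize and condition on the data. The increments of the resulting sum are sub-Gaussian with scale $C\sqrt{m'}D$, and are bounded by $Cm'D$. Chaining down to scale $\epsilon$, using (1), gives

$$\mathbb E\sup|\mathbb G_n|\le C\Big(1+\epsilon\sqrt m+\int_\epsilon^1x^{-(d-1)/4}dx\Big).$$

Take $\epsilon=m^{-2/(d-1)}$. For $d\le4$ the integral converges at zero, and chaining from scale $\delta$ gives the second bound. ∎

**Lemma 5.** *Let $W$ be Gaussian white noise on $\mathbb R^4$. For positive definite $A$ and bounded open $O$, let*

$$\mathcal U(A,O)=\{\chi\in C_c^\infty(O):A+\nabla^2\chi\succeq0\},\qquad\Psi(A,O)=\sup_{\text{finite }\mathcal F\subset\mathcal U(A,O)}\mathbb E\max_{\chi\in\mathcal F}W(\chi).$$

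*Then $\Psi_0\equiv\Psi(I,(0,1)^4)=\infty$.*

*Proof.* Suppose $\Psi_0<\infty$. The map $\chi\mapsto r^2\chi(\cdot/r)$ preserves the Hessian constraint and multiplies $L_2$ norms by $r^4$. A cube of side $r$ therefore has value $\Psi_0r^4$. Sums of admissible functions on disjoint cubes are admissible, so $\Psi(I,O)\ge\Psi_0|O|$, where $|O|$ is the volume.

Composition with $A^{1/2}$ maps $\mathcal U(I,A^{1/2}O)$ onto $\mathcal U(A,O)$ and multiplies $L_2$ norms by $(\det A)^{-1/4}$. Thus

$$\Psi(A,O)\ge\Psi_0(\det A)^{1/4}|O|.\tag{2}$$

If $Q$ is a cube of side $r$ and $A\preceq2I$, every $\chi\in\mathcal U(A,Q)$ satisfies

$$|\chi|\le2r^2.\tag{3}$$

Indeed, along a coordinate line, $\chi''\ge-2$ and $\chi=\chi'=0$ at both ends, so $|\chi'|\le2r$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^4)$ with $\|\nabla^2\psi\|\le1$, and a small $\delta>0$. Partition the unit cube into cubes $Q$ of side $r$ and center $x_Q$. Take $r$ so small that $\nabla^2\psi$ varies by at most $\delta$ on each cube. Put
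$$A_Q^\pm=(1-\delta^2)I\pm\delta\nabla^2\psi(x_Q).$$
Then $\pm\delta\psi+\sum_Q\chi_Q\in\mathcal U(I,(0,1)^4)$ whenever $\chi_Q\in\mathcal U(A_Q^\pm,Q)$ for all $Q$.

Let $M_\pm$ be the supremum of $W(\sum_Q\chi_Q)$ over a countable dense set of such choices. Then $\mathbb EM_\pm\le\Psi_0$. The first-order terms in $(\det A_Q^\pm)^{1/4}$ cancel between the two signs, so (2) gives

$$\tfrac12(\mathbb EM_++\mathbb EM_-)\ge\Psi_0(1-C\delta^2).$$

The variance of a Gaussian supremum is at most the largest variance of its terms. Hence (3) gives $\operatorname{Var}M_\pm\le4r^4$. Also, $\mathbb E|W(\psi)+x|\ge\mathbb E|W(\psi)|$ for every constant $x$. Therefore

$$\begin{aligned}\Psi_0&\ge\mathbb E\max\{\delta W(\psi)+M_+,\,-\delta W(\psi)+M_-\}\\&=\tfrac12(\mathbb EM_++\mathbb EM_-)+\mathbb E\big|\delta W(\psi)+\tfrac12(M_+-M_-)\big|\\&\ge\Psi_0(1-C\delta^2)+\delta\,\mathbb E|W(\psi)|-2r^2.\end{aligned}$$

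Letting $r\to0$ yields $C\Psi_0\delta\ge\mathbb E|W(\psi)|>0$. This fails for small $\delta$. ∎

### 6.2 Proofs of Theorems

#### Proof of Theorem 1

Apply Lemma 1 with a function $\varphi$ of the first argument alone, equal to 1 on $[0,1-\epsilon]$ and decreasing linearly to 0 at 1. Another application, to a Lipschitz majorant of the difference and with bandwidth $2h$, shows that replacing $\varphi$ by $\mathbb 1_{[0,1]}$ changes the left side by $O(\epsilon)+o(1)$. Hence the lemma holds for this indicator, with error $o(1)$.

Taking $s=q=1$ gives the probabilities. Taking $s$ to be the sign of $\tau$ and $q=\mu_t$ shows that the conditional means converge to $\mathbb E_\pi[s\mu_tw_N]$. Their difference is $\mathbb E_\pi[|\tau|w_N]$. ∎

#### Proof of Theorem 2

(a) Let $v=\nu(y)$. Choose $a$ with $N(a)=1$ and $a\cdot v=N^\circ(v)$. Since $N^\circ(x)\ge|a\cdot x|$ for all $x$, we have $\lambda(N)\ge N_*(a)$. Thus

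$$w_N(y)\le\frac{a\cdot v}{N_*(a)}\le N_*^\circ(v)=R\,w_{N_*}(y).$$

Conversely, choose $a$ attaining equality in the second inequality. The ellipsoidal norms with $N^\circ(x)=((a\cdot x)^2+\epsilon|x|^2)^{1/2}$ approach the bound as $\epsilon\to0$.

(b) The ratio $\tau_\Gamma(N)/\tau_\Gamma(N_0)$ is an average of $w_N/w_{N_0}$, with weights proportional to $|\tau|w_{N_0}\,d\pi$. The function $w_N/w_{N_0}$ is continuous off the null set $\mathcal E$. Smooth bumps $\tau$ concentrate the average at any point of $\operatorname{supp}\pi\setminus\mathcal E$.

The supremum over $\tau$ is therefore the supremum of $w_N/w_{N_0}$ over that set. Taking the supremum over $N$ and using (a) gives the formula. Both $w_{N_*}$ and $w_{N_0}$ have mean 1, which gives the inequality and its equality case. ∎

#### Proof of Theorem 3

In the notation of Lemma 2, let
$$\rho(v)=\max_{|a|=1}\frac{|a\cdot v|}{\tilde{\mathbb E}|a\cdot U|}.$$
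Substituting $A^\top a$ for $a$ in the definition of the dual gives $N_*^\circ(\nu)=|A\nu|\rho(U)$. Hence $R=\tilde{\mathbb E}\rho(U)$.

*Upper bound.* Lemma 2 gives $\rho\le d$ on the sphere, so $R\le d$. If $R=d$, then $\rho(v)=d$ at every $v$ in the support of $U$. This forces the maximizer to be $a=\pm v$, and forces $|v\cdot U|\in\{0,1\}$ almost surely. The support therefore lies in $d$ orthogonal lines, and $\nu$ lies in their preimages under $A$.

Conversely, suppose $\nu=\pm v_j$ with probability $p_j$, for a basis $v_1,\dots,v_d$. Then $N_*^\circ(v_j)=1/p_j$, so $R=d$.

*Lower bound.* Let $Z=U\cdot U'$, where $U'$ is an independent copy of $U$. Choosing $a=v$ in $\rho(v)$ and applying Jensen's inequality gives $R\ge1/\mathbb E|Z|$. The required bound on $\mathbb E|Z|$ is that of Bukh and Cox (2020), and a proof follows.

Isotropy gives $\mathbb EZ^2=1/d$. If $U_0$ is uniform on the sphere, then

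$$0\le\|\mathbb EU^{\otimes4}-\mathbb EU_0^{\otimes4}\|^2=\mathbb EZ^4-\frac3{d(d+2)}.$$

Put $\theta=\sqrt{d+2}$. Since $|Z|\le1$,

$$\frac{2|Z|}\theta=Z^2+\theta^{-2}-(|Z|-\theta^{-1})^2\le Z^2+\theta^{-2}-\frac{(Z^2-\theta^{-2})^2}{(1+\theta^{-1})^2}.$$

The moments satisfy $\mathbb E(Z^2+\theta^{-2})=2(d+1)/(d\theta^2)$ and $\mathbb E(Z^2-\theta^{-2})^2\ge2(d+1)/(d\theta^4)$. Therefore

$$\mathbb E|Z|\le\frac{(d+1)(\theta+2)}{d(\theta+1)^2}=\frac{d+\theta}{d(\theta+1)}=\frac1{\underline R_d}.$$

*Sharpness.* Any distribution on finitely many spanning lines, with unit directions $v_j$ and positive masses, arises from a design. Take $\Omega=\{x:|v_j\cdot x|\le1\text{ for all }j\}$. Each $v_j$ is interior to its own facet, so smooth bumps in $f$ can set the masses. It thus suffices to construct distributions on lines.

For $d\in\{2,3,7,23\}$, there are $J=d(d+1)/2$ unit vectors with $|v_i\cdot v_j|=1/\theta$ for $i\ne j$ (Lemmens and Seidel 1973). They satisfy $\sum_{i,j}(v_i\cdot v_j)^2=J^2/d$, which forces $\sum_iv_iv_i^\top=(J/d)I$. It follows that

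$$\sum_i\operatorname{sign}(v_i\cdot v_j)\,v_i=\Big(1+\frac{\theta(d-1)}2\Big)v_j.$$

With equal masses, $N_*(a)\ge J^{-1}(1+\theta(d-1)/2)\,|a\cdot v_j|$ for each $j$. Hence
$$R\le\frac{d(d+1)}{2+\theta(d-1)}=\underline R_d.$$

For general $d$, let $q$ be the smallest prime with $q^2\ge d$. Identify the coordinates with $d$ points of the plane $\mathbb F_q^2$. Draw one of its $q^2+q$ lines uniformly. Let $V$ have independent random signs in the coordinates on that line, and zeros elsewhere. Given the line $\ell$, the mean of $|a\cdot V|$ is at least $|a_j|$ for each $j\in\ell$.

Fix a line $\ell_0$. Each of its points lies on $q$ other lines, and all these lines are distinct. Hence, for every value $v$ of $V$ supported on $\ell_0$,

$$\mathbb E|a\cdot V|\ge\frac q{q^2+q}\sum_{j\in\ell_0}|a_j|\ge\frac{|a\cdot v|}{q+1}.$$

Let $\nu$ be distributed as $V/|V|$ under the law tilted by $|V|/\mathbb E|V|$. Then $N_*(a)=\mathbb E|a\cdot V|/\mathbb E|V|$, and
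$$R=\frac{\mathbb EN_*^\circ(V)}{\mathbb E|V|}\le q+1.$$
The prime number theorem gives $q\sim\sqrt d$, and also $\underline R_d\sim\sqrt d$. ∎

#### Proof of Theorem 4

The bounds of Lemmas 1 and 4 are uniform in the sign rule. We may therefore condition on the training sample and treat $\hat s$ as a deterministic sequence. Define

$$\hat G_t=\frac1m\sum_{T_i=t}K(u_i)r_p(u_i)r_p(u_i)^\top,\qquad\hat V_t=\frac1m\sum_{T_i=t}K(u_i)r_p(u_i)\big(\hat Y_i-\bar\mu_t(N)\big).$$

The coefficient vector on side $t$ is $\bar\mu_t(N)e_1+\hat G_t^{-1}\hat V_t$. Lemma 1 gives $\mathbb E\hat G_t=\lambda(N)G+O(h)$ and $\mathbb E\hat V_t=O(h)$. Apply Lemma 4 with $Z_i=\mathbb 1(T_i=t)$ and with $Z_i=\mathbb 1(T_i=t)\hat Y_i$. Since $a_m=o(\sqrt m)$, uniformly over $\mathcal M_b$,

$$\hat G_t=\lambda(N)G+o_p(1),\qquad\hat V_t=O_p(h+a_m/\sqrt m).\tag{4}$$

This proves the expansion of $\hat\tau(N)$.

By (4), the residuals in the window equal $\hat Y_i-\bar\mu_t(N)+o_p(1)$ uniformly. Expand their squares and apply Lemmas 1 and 4 with $\varphi=K^2r_pr_p^\top$, entry by entry. The two middle matrices of the sandwich formula, each divided by $m$, sum to
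$$\lambda(N)\mathcal V(N)\int_0^1K^2r_pr_p^\top+o_p(1).$$
Together with (4), this gives the expansion of the standard error.

Lemma 1, extended to indicators as in the proof of Theorem 1, and Chebyshev's inequality give $\hat N_*(a)\xrightarrow{p}N_*(a)$. Both functions are 1-Lipschitz, so convergence is uniform on the sphere. Hence $\hat N_*$ lies in a fixed $\mathcal M_{b'}$ with probability tending to one, and $w_{\hat N_*}\to w_{N_*}$ uniformly in probability. Sign consistency then gives $\hat\tau(\hat N_*)\xrightarrow{p}\tau_\Gamma(N_*)$.

Finally, $\mathbb E_\pi[\hat s\tau w_N]\le\tau_\Gamma(N)\le R\,\tau_\Gamma(N_*)$ by Theorem 2. ∎

#### Proof of Theorem 5

**Part (a).** Under the null, $\bar\mu_0(N)=\bar\mu_1(N)\equiv\bar\mu(N)$. Set

$$L_n(N)=m^{-1/2}\sum_i(2T_i-1)\,k(u_i)\big(\hat Y_i-\bar\mu(N)\big).$$

The term $h$ in (4) is $o(m^{-1/2})$ when $nh^3\to0$. In the design of part (c) it is absent, because $\mathbb E\hat V_t=0$. In either case, (4) and Theorem 4 give, uniformly over $\mathcal N_b$,

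$$\mathcal T_n(N)=\frac{L_n(N)}{\sqrt{\kappa\mathcal V(N)}}+o_p(a_m),\qquad\mathbb EL_n(N)=o(1),\qquad L_n(N)=O_p(a_m).\tag{5}$$

This proves (a). For a fixed $N$, we have $\hat V_t=O_p(m^{-1/2})$, so (5) holds with 1 in place of $a_m$.

**Part (b).** By Lemma 1, $\operatorname{cov}(L_n(N),L_n(N'))=\langle\psi_N,\psi_{N'}\rangle+o(1)$, where

$$\psi_N=k\big(z/w_N(y)\big)\big(\hat s(y)Y-\bar\mu(N)\big).$$

The inner product sums over $t\in\{0,1\}$, integrates over $\pi(dy)\,dz$ on $\partial\Omega\times[0,\infty)$, and averages over $Y$ with mean $\mu_t(y)$ and variance $\sigma_t^2(y)$. In particular, $\|\psi_N\|^2=\kappa\mathcal V(N)$.

The function $k$ is Lipschitz and vanishes beyond 1. Thus, for $w\ge w'>0$,

$$\int_0^\infty\{k(z/w)-k(z/w')\}^2dz\le Cw\min\{1,(w/w'-1)^2\}\le C(\sqrt w-\sqrt{w'})^2.$$

Also, $|\bar\mu(N)-\bar\mu(N')|\le2B\,H(N,N')$. It follows that $\|\psi_N-\psi_{N'}\|\le CB\,H(N,N')$, with $C$ depending only on $p$.

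Let $\mathbb Z$ be the centered Gaussian process with covariance $\langle\psi_N,\psi_{N'}\rangle$. For $d\le4$, Lemma 3 and chaining give, for every finite $\mathcal F\subset\mathcal N_b$,

$$\mathbb E\max_{N\in\mathcal F}\frac{\mathbb Z(N)}{\|\psi_N\|}\le\frac{CB}{\underline\sigma}\Big(1+\int_0^1\epsilon^{-(d-1)/4}d\epsilon\Big)\le\frac{C_p'B}{\underline\sigma}.$$

By Gaussian concentration, the maximum exceeds $C_p'B/\underline\sigma+\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$.

The covariances depend on $n$ through $\hat s$, but on $\mathcal F$ they converge along subsequences. The summands of $L_n$ are $O(m^{-1/2})$, so Lindeberg's theorem applies along those subsequences.

Finally, take $\mathcal F$ to be a $\delta$-net of $\mathcal N_b$ for $D$. The functions $\bar\mu$ and $\mathcal V$ are $D$-Lipschitz, uniformly in $\hat s$. By (5) and the second bound of Lemma 4, the supremum over $\mathcal N_b$ exceeds the maximum over $\mathcal F$ by more than $1/2$ with a limiting probability that vanishes as $\delta\to0$. Since $B/\underline\sigma\ge1$, part (b) follows with $C_p=C_p'+1$.

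**Part (c).** In this design, $\pi$ is uniform, $\nu(y)=-y$, $\bar\mu=0$ and $\mathcal V=2$. The variables $\xi_i=(2T_i-1)\hat Y_i$ are i.i.d. fair signs, independent of the $X_i$.

*The case $d=5$.* For $\chi\in\mathcal U(I,(0,1)^4)$ and a small fixed $\eta>0$, put

$$\tilde\chi(v)=|v_5|\,\chi\big((v_1,\dots,v_4)/v_5\big),\qquad\omega_\chi(v)=|v|+\eta\tilde\chi(v),$$

with $\tilde\chi=0$ when $v_5=0$.

The Hessian of $\sqrt{1+|x|^2}$ is at least $5^{-3/2}I$ on the unit cube. Hence $\sqrt{1+|x|^2}+\eta\chi(x)$ is convex when $\eta\le5^{-3/2}$. Its perspective $\omega_\chi$ is convex on $\{v_5>0\}$, and by evenness also on $\{v_5<0\}$. It equals $|v|$ near every nonzero point with $v_5=0$. So $\omega_\chi$ is convex on segments avoiding the origin, and by continuity on all segments.

By (3), $\omega_\chi$ is a norm within a factor $1\pm2\eta$ of the Euclidean norm. Let $\lambda_\chi=\mathbb E_\pi\omega_\chi$. For small $\eta$, the function $\omega_\chi/\lambda_\chi$ is the dual of some $N_\chi\in\mathcal N_b$, with weight $w_\chi=(1+\eta\tilde\chi)/\lambda_\chi$.

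All the $\tilde\chi$ vanish on a common set of positive measure, where $w_\chi=1/\lambda_\chi$. Therefore $|\lambda_\chi-\lambda_{\chi'}|\le C\|w_\chi-w_{\chi'}\|_{L_2(\pi)}$. Since $\eta(\tilde\chi-\tilde\chi')=\lambda_\chi w_\chi-\lambda_{\chi'}w_{\chi'}$, a change of variables gives

$$\|w_\chi-w_{\chi'}\|_{L_2(\pi)}\ge c\,\|\chi-\chi'\|_{L_2(\mathbb R^4)}.$$

The curve $w\mapsto k(\cdot/w)$ is continuously differentiable in $L_2[0,\infty)$, with nonzero derivative at $w=1$. For small $\eta$, it follows that $\|\psi_{N_\chi}-\psi_{N_{\chi'}}\|\ge c\|\chi-\chi'\|_{L_2}$.

By the Sudakov–Fernique inequality and Lemma 5, $\mathbb E\max_{\chi\in\mathcal F}\mathbb Z(N_\chi)$ is arbitrarily large for suitable finite sets $\mathcal F$. All variances equal $2\kappa$. By Gaussian concentration, the maximum exceeds any given level with probability arbitrarily close to one. The central limit theorem and the fixed-$N$ version of (5) transfer this to $\mathcal T_n$.

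*The case $d\ge6$.* Let $\delta=m^{-1/(d-1)}$, so that $a_m=\sqrt m\,\delta^2$. Place congruent mean-zero bumps on disjoint antipodal pairs of caps of radius $\delta$. This gives $J\ge cm$ smooth even functions $\phi_j$ on the sphere, with disjoint supports, such that

$$\mathbb E_\pi\phi_j=0,\qquad\mathbb E_\pi\phi_j^2\asymp1/m,\qquad\|\nabla^l\phi_j\|_\infty\le C\delta^{-l}\quad(l=0,1,2).$$

For signs $\varepsilon_j$, let $\zeta=\eta\delta^2\sum_j\varepsilon_j\phi_j$. Its $C^2$ norm is at most $C\eta$. For a small fixed $\eta$, the function $|v|(1+\zeta(v/|v|))$ is therefore the dual of some $N\in\mathcal N_b$. The corresponding weight $w=1+\zeta$ is $C\delta$-Lipschitz.

Since the ball is convex, its supporting hyperplanes give, for $x=(1-z)y$ with $|y|=1$,

$$g_N(x)=\min_{|v|=1}\frac{1-x\cdot v}{w(v)}=\min_{|v|=1}\frac{z+(1-z)|v-y|^2/2}{w(v)}.$$

For small $|z|$, the last ratio is at least $z/w(y)-C|z|\delta|v-y|+c|v-y|^2$. It equals $z/w(y)$ at $v=y$. Hence $g_N(x)=z/w(y)+O(z^2\delta^2)$.

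Put $y_i=X_i/|X_i|$ and $z_i=\big|1-|X_i|\big|/h$. For large $n$, only points with $z_i\le2$ contribute. For these points,
$$u_i=z_i(1-\zeta(y_i))+O(\delta^4+h\delta^2).$$
The function $k$ is Lipschitz, polynomial on $[0,1]$, and zero beyond 1. Thus, for all choices of signs,

$$\big|k(u_i)-k(z_i)+z_ik'(z_i)\zeta(y_i)\big|\le C(\delta^4+h\delta^2)\mathbb 1(z_i\le2)+C\delta^2\mathbb 1(|z_i-1|\le C\delta^2).$$

The right sides sum to $o_p(m\delta^2)$. Also, $\sum_i\xi_ik(z_i)=O_p(\sqrt m)$, which is $o_p(m\delta^2)$ because $d\ge6$. Uniformly in the signs, therefore,

$$\sqrt m\,L_n(N)=\eta\delta^2\sum_j\varepsilon_j\Xi_j+o_p(m\delta^2),\qquad\Xi_j=-\sum_i\xi_iz_ik'(z_i)\phi_j(y_i).$$

Each $\Xi_j$ is a sum of bounded i.i.d. centered terms, with $\mathbb E\Xi_j^2\asymp1$. Hence $\mathbb E\Xi_j^4\le C$, and Hölder's inequality gives $\mathbb E|\Xi_j|\ge c$.

Resampling one observation changes $\sum_j|\Xi_j|$ by at most $C$, and changes it at all with probability $O(h)$. By the Efron–Stein inequality, the variance of this sum is $O(m)$. Consequently $\sum_j|\Xi_j|\ge cm$ with probability tending to one.

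Choosing $\varepsilon_j$ to be the sign of $\Xi_j$ gives $\sup_{\mathcal N_b}L_n\ge c\sqrt m\,\delta^2=c\,a_m$ with probability tending to one. The claim follows from (5). ∎
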